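\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Accelerated Variance Reduction Is Optimal in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated variance reduced methods minimize an average of $n$ smooth, strongly convex functions with condition number $\kappa$ using $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ component gradients. The known proofs that no randomized algorithm does better need dimension of order $\sqrt{n\kappa}$ or more, and the proofs that work in small dimension restrict the algorithm. This leaves open whether stochastic Newton or quasi-Newton methods can improve the rate when the number of examples far exceeds the dimension $d$. We show that they cannot when $n\lesssim\kappa\lesssim nd$, up to logarithmic factors in the upper limit. Every randomized algorithm needs $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ visits to the components already in dimension $\tilde O(\kappa/n)$. This holds even if a visit may return derivatives of all orders and solve polynomially many convex subproblems on the visited component. We obtain the corresponding bound without strong convexity. Finally, with no oracle assumption, we show that training a linear support vector machine on a stream takes $\Omega(\sqrt{\kappa/n})$ passes unless the memory is large.
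\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of an average of $n$ convex losses on $\R^d$. If the losses are smooth and strongly convex with condition number $\kappa$, gradient descent reaches relative accuracy $\epsilon$ after $O(n\kappa\log(1/\epsilon))$ component gradients. Two lines of work try to lower this cost. The first reduces the variance of stochastic gradients \cite{sag,svrg,saga}. Combined with momentum \cite{katyusha}, it needs only
\begin{equation}
O\big((n+\sqrt{n\kappa})\log(1/\epsilon)\big)
\label{eq:rate}
\end{equation}
gradients. For $\kappa=O(n)$ this is a logarithmic number of passes over the data. For larger $\kappa$ the number of passes grows like $\sqrt{\kappa/n}$.

The second line aims at this ill-conditioned regime by learning the curvature of the objective. It includes stochastic quasi-Newton methods \cite{moritz,gower} and subsampled Newton methods \cite{lissa}. These are most attractive when $n\gg d$, since a $d\times d$ matrix is then small compared with the data. Low dimension certainly helps in extreme cases. Cutting-plane methods use $\tilde O(nd)$ component gradients (see the discussion in \cite{dong}), which beats \eqref{eq:rate} once $\kappa\gg nd^2$. It is natural to ask whether \eqref{eq:rate} can also be beaten at moderate condition numbers when $n\gg d$.

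Existing lower bounds do not answer this question. The rate \eqref{eq:rate} is optimal in high dimension \cite{agarwal,lan}, and Woodworth and Srebro \cite{ws} proved this, in essence, for all randomized algorithms with gradient and proximal oracles. These constructions use on the order of $n$ mutually orthogonal hard problems, so their dimension is at least of order $\sqrt{n\kappa}$. Arjevani and Shamir \cite{as16} pointed out that this regime is unrealistic, and gave dimension-free bounds for methods whose update coefficients do not adapt to the instance. They later treated second order methods \cite{as17}, assuming that the components are chosen non-adaptively and that the updates have a prescribed form. Some restriction is unavoidable in the latter result, because its instances are quadratic and one pass with a Hessian oracle reveals them completely.

Here we show that \eqref{eq:rate} is optimal among all randomized algorithms in dimension $\tilde O(\kappa/n)$, for every $\kappa\ge17n$. For example, when $\kappa=n^{1.1}$ our instances have dimension about $n^{0.1}$, whereas orthogonal constructions need at least $n^{1.05}$. The algorithm may choose components adaptively, query anywhere in $\R^d$, read derivatives of every order and solve convex subproblems exactly. To our knowledge this is the first lower bound that matches \eqref{eq:rate} for unrestricted algorithms with $d\ll n\ll\kappa$. It settles the question for $\kappa\le nd$, up to logarithmic factors. For larger $\kappa$ we prove a lower bound but do not match it.

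We first fix the model and recall how chains give lower bounds. We then describe the hard instance and analyze it. Finally, we adapt the chain to linear classifiers, where it gives a lower bound for algorithms that can read the data but not store it.

\section{Finite-sum optimization}

\subsection{Problem setting}

Given convex functions $f_1,\dots,f_n:\R^d\to\R$ with $n\ge2$, we wish to minimize
\[
F(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
We write $x^*$ for a minimizer and $F^*=F(x^*)$. Norms are Euclidean. The letters $c$ and $C$, without indices, denote positive absolute constants. The notation $\tilde O$, $\tilde\Omega$ hides logarithmic factors.

For a nonempty closed convex set $K$, let $\Pi_K$ be the projection onto $K$ and $\mathcal N_K(p)$ the normal cone at $p$. We use three standard facts. First, $p=\Pi_K(x)$ if and only if $p\in K$ and $x-p\in\mathcal N_K(p)$. Second, both $\Pi_K$ and $I-\Pi_K$ are $1$-Lipschitz. Third, $\frac12\dist(x,K)^2$ is convex with gradient $x-\Pi_K(x)$.

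\subsection{Visits and queries}

An algorithm makes a sequence of \emph{visits}. In each visit it picks an index $i$ and asks any number of \emph{queries} about $f_i$. There are two kinds.
\begin{itemize}
\item It names a point $x\in\R^d$ and receives the value and all derivatives of $f_i$ at $x$.
\item It names a closed proper convex function $h$ and receives a minimizer $x$ of $f_i+h$, with the value and all derivatives of $f_i$ at $x$. On our instances the minimizer exists and is unique.
\end{itemize}
In both cases we call $x$ the \emph{query point}. Every choice, including the final output $\hat x$, is a measurable function of a random seed and of all earlier answers. Computation and memory are free.

We count visits. A component gradient, a component Hessian and a proximal step in any metric each cost at most one visit. So does a whole run of local steps on one component.

\subsection{Chains}

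Nesterov's lower bound \cite{nesterov} uses a chain of terms $\ip{v_{j-1}-v_j}{x}^2$ with orthonormal $v_j$, so that the directions are found one after another. For randomized algorithms, the directions are drawn at random and each term is made flat near zero \cite{ws}. A term then reveals nothing at points that are nearly orthogonal to its two directions.

We use a single chain and give each link to a random component, as in \cite{as17} and, for the maximum of $n$ functions, \cite{cjjs}. Finding the next link should then take $\Omega(n)$ visits. The obstacle is that a random query of large norm activates a link whether or not its directions are known. A few passes of such queries would expose the entire chain. Bubeck et al.\ \cite{bjlls} met a related problem in parallel nonsmooth optimization and hid their chain behind a convex wall. We follow this idea. Our wall must in addition be smooth, work on all of $\R^d$, and vanish at the optimum, since it is carried by all $n$ components while a link is carried by one.

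\section{The shielded chain}
\label{sec:construction}

Fix $\mu>0$ and integers $m,S\ge2$. Put $T=mS$ and $q=1-1/m$, so that $q^m\ge1/4$. Split $\R^d$ into orthogonal subspaces $E_0,\dots,E_{S-1}$, each of dimension at least $\lfloor d/S\rfloor>m$. Let $B_b$ be the unit ball of $E_b$, and let $x_b$ be the part of a vector $x$ in $E_b$. Block $b$ has the index set $I_b=\{bm+1,\dots,(b+1)m\}$ and the radius $\rho_b=q^{bm}/4$. Thus
\begin{equation}
\rho_b\le q^j\le4\rho_b\qquad\text{for }j\in I_b .
\label{eq:scale}
\end{equation}
Independently for each $b$, let $(v_j)_{j\in I_b}$ be a uniformly random orthonormal family in $E_b$. Write $V_k=\spn(v_1,\dots,v_k)$.

\paragraph{Links.} Let $s_j=\sum_{l=j}^Tq^l\le mq^j$. For $2\le j\le T$, link $j$ is the halfspace $H_j=\{x:\ip{a_j}{x}\le c_j\}$, where
\begin{equation}
a_j=v_{j-1}-v_j,\qquad c_j=\frac{q^{j-1}}{m}-\frac{s_j}{2m^2}\ \ge\ \frac{q^{j-1}}{2m}.
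\label{eq:link}
\end{equation}
Let $n'=\lfloor n/2\rfloor$. Link $j$ is owned by the component $i_j$, which is uniform on $\{1,\dots,n'\}$ for even $j$ and on $\{n'+1,\dots,2n'\}$ for odd $j$. The owners are independent of each other and of the directions. Consecutive links have different owners, so the links of one component have orthogonal normals.

\paragraph{Shield.} For $1\le k\le T$ define
\begin{align*}
P_b^k&=\conv\big(\rho_bB_b\cup\{\pm8m\rho_bv_j:\ j\in I_b,\ j\le k\}\big),\\
C_b^k&=P_b^k+\rho_bB_b,\qquad\quad C^k=\{x:\ x_b\in C_b^k\text{ for all }b\}.
\end{align*}
The set $P_b^T$ is a ball with long spikes. The spikes are long enough for it to contain block $b$ of the solution. However, seen from a direction that is nearly orthogonal to $v_j$, the ball reaches further than spike $j$ does. Projections along such directions do not depend on that spike.

\paragraph{Components.} Let $K_i^k$ be the intersection of $C^k$ with all $H_j$ such that $j\le k$ and $i_j=i$. Define
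\begin{equation}
g_i^k(x)=\frac\mu2\|x\|^2-\mu s_1\ip{v_1}{x}+2\mu nm^2\dist(x,K_i^k)^2 .
\label{eq:component}
\end{equation}
This function is $\mu$-strongly convex, and its gradient is Lipschitz with constant $L_0=\mu(1+4nm^2)$.

To make all derivatives exist, we smooth it slightly. Put $r=\rho_{S-1}/(32m)$, and fix $0<\tau\le r/2$ with $L_0\tau^2\le\mu m16^{-S}/4$. Let $\psi$ be an even $C^\infty$ probability density supported in the ball of radius $\tau$, and set $f_i^k=g_i^k*\psi$. Convolution preserves strong convexity and smoothness, and
\begin{equation}
g_i^k\le f_i^k\le g_i^k+\tfrac18\mu m16^{-S}.
\label{eq:mollify}
\end{equation}

The hard instance is $f_i=f_i^T$. The functions $f_i^k$ with $k<T$ depend only on $v_1,\dots,v_k$ and $i_2,\dots,i_k$. Algorithm~\ref{alg:sim} uses them to imitate the true oracle.

\begin{algorithm}
\caption{Simulated oracle}
\label{alg:sim}
\begin{algorithmic}[1]
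\STATE $k\leftarrow1$
\FOR{each visit, to a component $i$}
\IF{$k<T$ and $i=i_{k+1}$}
\STATE $k\leftarrow k+1$
\ENDIF
\STATE Answer all queries of this visit with $f_i^k$ in place of $f_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We show that the simulation is usually exact and that its counter $k$ advances slowly. The results are stated under the following assumptions.

\paragraph{A1} Each $f_i$ is convex and infinitely differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\R^d$.

\paragraph{A2} Each $f_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

\paragraph{A3} The algorithm makes at most $N$ visits and at most $Q\ge1$ queries in total.

\medskip
For methods with one query per visit, $Q=N$. In general $Q$ affects only the dimension, through $\log Q$.

Call a point $x$ \emph{$k$-blind} if, for every block $b$,
\begin{equation}
|\ip{v_j}{x}|\le\frac{\|z_b\|}{16m}\qquad\text{for all }j\in I_b\text{ with }j>k,
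\label{eq:blind}
\end{equation}
where $z_b$ is the projection of $x$ onto $E_b\cap V_k^\perp$. This condition does not restrict the norm of $x$, and it is unaffected by adding a vector of $V_k$.

We need three lemmas. The first says that blind points are far from optimal.

\begin{lemma}
\label{lem:gap}
The hard instance satisfies $F(0)-F^*\le2\mu m$ and $\|x^*\|^2\le4m$. If $x$ is $k$-blind for some $k\le T-m$, then $F(x)-F^*\ge\frac14\mu m16^{-S}$.
\end{lemma}

The second says that at a blind point, only the owner of the next link can reveal anything new.

\begin{lemma}
\label{lem:shield}
Let $x$ be $k$-blind, with $k<T$, and let $i\ne i_{k+1}$. Then $f_i=f_i^k$ on the ball of radius $r/2$ around $x$.
\end{lemma}

Both lemmas are deterministic and are proved in the Appendix. The third contains the probabilistic argument.

\begin{lemma}
\label{lem:progress}
Suppose that {\bf A3} holds with
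\begin{equation}
N\le\frac{n'(T-m)}{16}\qquad\text{and}\qquad\Big\lfloor\frac dS\Big\rfloor\ge m+512\,m^2\log\big(8T(Q+1)\big).
\label{eq:budget}
\end{equation}
With probability at least $1/2$ over the instance and the seed, the output is $k$-blind for some $k\le T-m$.
\end{lemma}

\begin{proof}
Run the algorithm against Algorithm~\ref{alg:sim}. If it tries to exceed its budget or becomes undefined, stop it and output $0$. Count the output as one more query point.

\emph{All query points are blind.} Fix the seed and all owners, and fix $t$ and $k$. The event that the $t$-th query is made with counter value $k$ is determined by $v_1,\dots,v_k$. On that event, so is the query point. Given $v_1,\dots,v_k$, each $v_j$ with $j>k$ and $j\in I_b$ is uniform on the unit sphere of $E_b\cap V_k^\perp$. This space has dimension at least $\lfloor d/S\rfloor-m$.

A uniform unit vector $v$ in dimension $p$ satisfies $\Pr(|\ip vz|>\delta\|z\|)\le2e^{-p\delta^2/2}$ for each fixed $z$ \cite{ball}. By \eqref{eq:budget}, the inequality \eqref{eq:blind} therefore fails for this $j$ with conditional probability at most $1/(4T(Q+1))$. For fixed $t$, the events for different $k$ are disjoint. A union bound over $t$ and $j$ shows that, with probability at least $3/4$, every query point is $k$-blind for the current value of $k$.

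\emph{On this event the simulation is exact.} After the update of the counter, either $k=T$ or the visited index satisfies $i\ne i_{k+1}$, because consecutive owners differ. By Lemma~\ref{lem:shield}, $f_i$ and $f_i^k$ agree near each query point, so their values and derivatives agree there. For a query of the second kind, the minimizer of $f_i^k+h$ is then a local minimizer of the strongly convex function $f_i+h$, and hence its unique minimizer. By induction, the true run has the same answers and the same output as the simulated run.

\emph{The counter advances slowly.} Call link $j$ \emph{quick} if the counter reaches $j-1$ and then reaches $j$ within the next $n'/8$ visits. Fix the seed, all directions, and all owners except $i_j$. Consider the run in which the counter is never allowed to pass $j-1$. This run does not depend on $i_j$. The simulated run agrees with it until the first visit to $i_j$ made with counter value $j-1$. Since $i_j$ is uniform on $n'$ indices, link $j$ is quick with probability at most $1/8$.

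The counter exceeds $T-m$ only after it has passed the $T-m$ links $2,\dots,T-m+1$. If this takes at most $n'(T-m)/16$ visits, at least half of these links are quick. By Markov's inequality this has probability at most $1/4$. Adding the two failure probabilities completes the proof.
\end{proof}

Our main result follows.

\begin{theorem}
\label{thm:strong}
Let $n\ge2$, $\kappa\ge17n$, $0<\epsilon\le2^{-12}$ and
\[
d\ \ge\ C\,\frac\kappa n\,\log\frac1\epsilon\,\log\frac{\kappa Q}{\epsilon}.
\]
For every randomized algorithm satisfying {\bf A3} with $N\le c\sqrt{n\kappa}\log(1/\epsilon)$, there is an instance on $\R^d$ satisfying {\bf A1} and {\bf A2} on which
\[
\Pr\big(F(\hat x)-F^*>\epsilon\,(F(0)-F^*)\big)\ge\tfrac12 .
\]
\end{theorem}

\begin{remark}
The bound on $N$ matches \eqref{eq:rate} up to a constant factor, including the dependence on $\epsilon$. The rate \eqref{eq:rate} is attained with one gradient per visit. In this range, Hessians, higher derivatives and exact local solves therefore do not reduce the worst-case number of visits by more than a constant factor.
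\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Take $m=\lfloor\sqrt{(\kappa-1)/(4n)}\rfloor$. Then $m\ge2$, $m=\Theta(\sqrt{\kappa/n})$ and $L_0\le L$, so the instance satisfies {\bf A1} and {\bf A2}. Let $S$ be the largest integer with $16^{-S}/8>\epsilon$. Then $S\ge2$ and $S=\Theta(\log(1/\epsilon))$. Hence
\[
\frac{n'(T-m)}{16}=\frac{n'm(S-1)}{16}=\Theta\big(\sqrt{n\kappa}\log(1/\epsilon)\big),
\]
and $\log(8T(Q+1))=O(\log(\kappa Q/\epsilon))$. Both conditions in \eqref{eq:budget} hold for suitable $c$ and $C$. By Lemmas~\ref{lem:gap} and~\ref{lem:progress}, with probability at least $1/2$,
\[
F(\hat x)-F^*\ \ge\ \tfrac14\mu m16^{-S}\ >\ 2\mu m\epsilon\ \ge\ \epsilon\,(F(0)-F^*).
\]
This probability is an average over instances, so the bound holds for at least one fixed instance.
\end{proof}

Two blocks suffice when strong convexity is not required.

\begin{theorem}
\label{thm:convex}
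Let $n\ge2$ and $L,D,\epsilon>0$. Suppose that $R=LD^2/(n\epsilon)\ge C$ and $d\ge CR\log(RQ)$. For every randomized algorithm satisfying {\bf A3} with $N\le c\sqrt{nLD^2/\epsilon}$, there is an instance on $\R^d$ satisfying {\bf A1} and $\|x^*\|\le D$ on which $F(\hat x)-F^*>\epsilon$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $m$ be the largest integer with $20480\,m^2<R$, so that $m\ge2$ and $m=\Theta(\sqrt R)$. Take $S=2$ and $\mu=L/(5nm^2)$, so that $L_0\le L$. Replace each $f_i$ by $t^2f_i(\cdot/t)$ with $t^2=D^2/(4m)$. This preserves smoothness, and queries to the rescaled functions are equivalent to queries to the original ones. By Lemma~\ref{lem:gap}, the new minimizer has norm at most $D$.

The conditions \eqref{eq:budget} hold, since $n'm/16=\Theta(\sqrt{nLD^2/\epsilon})$. With probability at least $1/2$, the error is therefore at least
\[
\frac{t^2\mu m}{4\cdot16^2}=\frac{LD^2}{20480\,nm^2}>\epsilon .
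\]
Averaging over instances gives the claim.
\end{proof}

Theorem~\ref{thm:convex} matches the upper bound $O(n\log\log n+\sqrt{nLD^2/\epsilon})$ of \cite{song} whenever the second term dominates.

If $d$ is too small for Theorem~\ref{thm:strong}, we can apply it with a smaller condition number. For polynomially bounded $Q$ and $d$ at least polylogarithmic, the number of visits is therefore always
\[
\tilde\Omega\big(\min\{\sqrt{n\kappa},\ n\sqrt d\}\big).
\]

\section{Linear Classifiers}

An oracle model does not suit linear prediction, where one look at an example reveals its whole loss function. The relevant limitation there is memory. Newton-type methods can work with $\mathrm{poly}(d)$ memory, which may be far less than the size of the data. We show that they too need $\Omega(\sqrt{\kappa/n})$ passes. The chain is now hidden among decoy examples.

Consider the support vector machine with the squared hinge loss,
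\begin{equation}
F(x)=\frac1{2n}\sum_{i=1}^n\big(1-\ip{y_i}{x}\big)_+^2+\frac\mu2\|x\|^2,\qquad\|y_i\|\le1,
\label{eq:svm}
\end{equation}
where $y_i$ is a feature vector multiplied by its label. Here $\kappa=1+1/\mu$. A streaming algorithm reads $y_1,\dots,y_n$ exactly, in this order, once per pass. It may compute anything, but it keeps only $M$ bits from one example to the next.

Earlier lower bounds for support vector machines treat a single pass \cite{andoni}. Those for low-dimensional linear programs \cite{assadi} give no information beyond logarithmically many passes.

\begin{theorem}
\label{thm:svm}
Let $m\ge4$ be even, $n\ge2m$, $0<\mu\le1/(8nm^2)$ and $d\ge Cm^3\log n$. Suppose that a randomized streaming algorithm makes fewer than $m/4$ passes and, on every instance of \eqref{eq:svm}, returns $\hat x$ with $\|\hat x-x^*\|\le\|x^*\|/12$ with probability at least $2/3$. Then
\[
M\ge\frac{c\,n}{m^3}-C\log n .
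\]
\end{theorem}

We reduce from pointer chasing, a standard source of multi-pass lower bounds. Alice and Bob hold maps $\phi_A,\phi_B$ from $\{1,\dots,w\}$ to itself. They want the result of applying these maps alternately to $1$, for $k$ steps in total, starting with $\phi_A$. Every randomized protocol that finds it with probability at least $2/3$, using at most $k-1$ messages, communicates at least $cw/k-k\log_2w$ bits. This bound is due to Yehudayoff \cite{yehudayoff}, improving on Nisan and Wigderson \cite{nw}.

\begin{proof}[Proof of Theorem \ref{thm:svm}]
Let $k=m/2$ and $w=\lfloor(n-2)/(m-1)\rfloor$. Let $\phi_2,\dots,\phi_{k+1}$ be alternately $\phi_A$ and $\phi_B$, and let $\phi_{k+2},\dots,\phi_m$ be the identity. Put $p_1=1$ and $p_j=\phi_j(p_{j-1})$. The answer is $p_{k+1}=\dots=p_m$.

Fix $w$ unit vectors in dimension $O(m^2\log n)$ whose pairwise inner products are at most $1/(4m)$ in absolute value. Random vectors have this property with positive probability. Place copies of the family in $m$ orthogonal subspaces of $\R^d$, and write $u_{j,p}$ for vector $p$ in copy $j$. Let $e$ be a unit vector orthogonal to all copies. With $q=1-1/m$ and $s_j=\sum_{l=j}^mq^l$, define
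\[
x^\circ=2e+\sum_{j=1}^mq^ju_{j,p_j},\qquad\xi_j=2n\mu s_j\le\frac{q^j}{4m}.
\]

\emph{The data.} The examples are
\begin{align*}
y_{j,p}&=\beta_je+\tfrac12\big(u_{j,\phi_j(p)}-u_{j-1,p}\big),&2\beta_j&=1-\xi_j+\frac{q^{j-1}}{2m},\\
y_{\rm start}&=\beta_1e+\tfrac12u_{1,1},&2\beta_1&=1-\xi_1-\frac q2,\\
y_{\rm bias}&=\gamma e,&\gamma(1-2\gamma)&=2n\mu-\sum_{j=1}^m\xi_j\beta_j,
\end{align*}
where $2\le j\le m$ and $1\le p\le w$ in the first line. We add zero vectors to reach $n$ examples. All $\beta_j$ lie in $[0,9/16]$. The right side of the last equation lies in $[-1/4,1/8]$, so it has a solution $\gamma\in[-1/4,1/4]$. Every example thus has norm at most $1$. The numbers $\beta_j$ and $\gamma$ do not depend on the two maps.

\emph{The minimizer is $x^\circ$.} At $x^\circ$, the slack $1-\ip{y}{x^\circ}$ equals $\xi_1$ for $y_{\rm start}$, $\xi_j$ for $y_{j,p_{j-1}}$, and $1-2\gamma>0$ for $y_{\rm bias}$. For $p\ne p_{j-1}$,
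\[
\ip{y_{j,p}}{x^\circ}\ \ge\ 2\beta_j-\frac{q^j+q^{j-1}}{8m}\ \ge\ 1,
\]
so these examples contribute no gradient. In $n\nabla F(x^\circ)$, the coefficient of $u_{j,p_j}$ is $n\mu q^j-(\xi_j-\xi_{j+1})/2=0$, where $\xi_{m+1}=0$. The coefficient of $e$ vanishes by the choice of $\gamma$. Hence $x^*=x^\circ$.

\emph{Decoding.} The part of $x^*$ in the last $k$ copies is $U(p_m)$, where $U(p)=\sum_{j>k}q^ju_{j,p}$. Since $q^j\ge1/4$, for $p\ne p'$ we have
\[
\|U(p)-U(p')\|^2\ge\frac k{16}\cdot2\Big(1-\frac1{4m}\Big)>\frac k9 .
\]
Also $\|x^*\|^2\le4+2k\le4k$. An output within $\|x^*\|/12\le\sqrt k/6$ of $x^*$ therefore determines $p_m$.

\emph{The protocol.} Place the examples that depend on $\phi_B$ last. Alice and Bob simulate the algorithm by exchanging its memory, and Bob announces $p_m$ at the end. With fewer than $k/2$ passes, this takes at most $k-1$ messages and at most $kM+\lceil\log_2w\rceil$ bits. The pointer chasing bound gives $M\ge cw/k^2-C\log n$, and $w=\Theta(n/m)$.
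\end{proof}

Taking $m$ of order $\sqrt{\kappa/n}$ gives the bound announced above. When $n$ is a sufficiently large power of $d$, it applies to every algorithm with a given polynomial amount of memory in $d$.

\section{Conclusion}

We have shown that the accelerated variance reduced rate is optimal far below the dimensions needed by earlier proofs. For $17n\le\kappa$ and $d\ge\tilde\Omega(\kappa/n)$, with the logarithmic factors of Theorem~\ref{thm:strong}, the worst-case number of visits is $\Theta(\sqrt{n\kappa}\log(1/\epsilon))$. A better guarantee for a stochastic Newton or quasi-Newton method in this range must therefore use more than smoothness, strong convexity and $n\gg d$. Quantitative control of how the Hessians vary is one such assumption.

Two questions are not answered here. For $\kappa\gg nd$ we obtain $\tilde\Omega(n\sqrt d)$ visits and give no matching algorithm. In addition, Theorem~\ref{thm:svm} concerns passes in a fixed order, and we do not claim that it is tight. Extending it to algorithms that sample examples at random would make it directly comparable with \eqref{eq:rate}.

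\section{Appendix}

\subsection{Proof of Lemma \ref{lem:gap}}

Let $G=\frac1n\sum_ig_i^T$ and $x^\circ=\sum_{j=1}^Tq^jv_j$. We first show that $x^\circ$ minimizes $G$.

The links of one component have orthogonal normals of squared length $2$. Dropping the shield from $K_i^T$ gives
\begin{equation}
\dist(x,K_i^T)^2\ \ge\ \frac12\sum_{j:\,i_j=i}\big(\ip{a_j}{x}-c_j\big)_+^2 .
\label{eq:drop}
\end{equation}
Hence $G\ge G_0$, where
\[
G_0(x)=\frac\mu2\|x\|^2-\mu s_1\ip{v_1}{x}+\mu m^2\sum_{j=2}^T\big(\ip{a_j}{x}-c_j\big)_+^2 .
\]
By \eqref{eq:link}, $\ip{a_j}{x^\circ}-c_j=s_j/(2m^2)$. With $s_{T+1}=0$,
\[
\nabla G_0(x^\circ)=\mu x^\circ-\mu s_1v_1+\mu\sum_{j=2}^Ts_ja_j=\mu\sum_{j=1}^T\big(q^j-s_j+s_{j+1}\big)v_j=0 .
\]
So $x^\circ$ minimizes $G_0$.

The projection of $x^\circ$ onto the intersection of the links of component $i$ is
\[
x^\circ-\sum_{j:\,i_j=i}\frac{s_j}{4m^2}\,a_j .
\]
This point lies in $V_T$, and its coordinate along each $v_l$ differs from $q^l$ by at most $q^l/(4m)$. By \eqref{eq:scale}, the absolute values of its $m$ coordinates in block $b$ sum to at most $8m\rho_b$. Its part in $E_b$ therefore lies in $P_b^T$, and the point lies in $C^T$. Thus \eqref{eq:drop} is an equality at $x^\circ$ for every $i$, and $x^\circ$ minimizes $G$.

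Every $K_i^T$ contains $0$, so $G(0)=0$. Also $G(x^\circ)\ge-\mu s_1q\ge-\mu m$. By \eqref{eq:mollify}, $F(0)-F^*\le2\mu m$. Strong convexity then gives $\|x^*\|^2\le4m$.

Finally, let $x$ be $k$-blind with $k\le T-m$, and let $b=S-1$. Then $z_b=x_b$, and \eqref{eq:blind} holds for all $j\in I_b$. By Cauchy--Schwarz,
\[
|\ip{x_b}{x_b^\circ}|\le\frac{\|x_b\|}{16m}\sum_{j\in I_b}q^j\le\frac12\|x_b\|\,\|x_b^\circ\| .
\]
It follows that $\|x-x^\circ\|^2\ge\frac34\|x_b^\circ\|^2\ge\frac34mq^{2T}\ge\frac34m16^{-S}$. Strong convexity gives $G(x)-G(x^\circ)\ge\frac38\mu m16^{-S}$. By \eqref{eq:mollify},
\[
F(x)-F^*\ge F(x)-F(x^\circ)\ge\tfrac14\mu m16^{-S}. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:shield}}

Since $\tau\le r/2$, it suffices to show that $\Pi_{K_i^k}(x')=\Pi_{K_i^T}(x')$ whenever $\|x'-x\|\le r$.

\paragraph{Step 1: the shield.} We claim that for every $k$-blind $x$ and every $x'$ within distance $r$ of it,
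\begin{equation}
\Pi_{C^k}(x')=\Pi_{C^T}(x')\qquad\text{and}\qquad\big|\ip{v_j}{\Pi_{C^k}(x')}\big|\le\frac{q^j}{4m}\quad\text{for all }j>k .
\label{eq:step1}
\end{equation}
Projections onto $C^k$ and $C^T$ act block by block. Fix $b$, write $\rho=\rho_b$, and note that $r\le\rho/(32m)$. Below, $j$ is any index in $I_b$ with $j>k$.

Let $Z=(V_k\cap E_b)+\spn(z_b)$. The reflection of $E_b$ through $Z$ fixes $x_b$ and preserves $P_b^k$ and $C_b^k$. By uniqueness, the projections of $x_b$ onto these two sets lie in $Z$. Moreover, \eqref{eq:blind} implies
\begin{equation}
|\ip{v_j}{u}|\le\frac{\|u^\perp\|}{16m}\qquad\text{for all }u\in Z,
\label{eq:inZ}
\end{equation}
where $u^\perp$ is the part of $u$ orthogonal to $V_k$.

Every $u\in C_b^k$ has $\|u^\perp\|\le2\rho$. Apply \eqref{eq:inZ} to $\Pi_{C_b^k}(x_b)$, and use that the projection is $1$-Lipschitz:
\[
\big|\ip{v_j}{\Pi_{C_b^k}(x_b')}\big|\le\frac{\rho}{8m}+r\le\frac\rho{4m}\le\frac{q^j}{4m}.
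\]
This is the second part of \eqref{eq:step1}.

For the first part, put $y=x_b-\Pi_{P_b^k}(x_b)$, $p'=\Pi_{P_b^k}(x_b')$ and $y'=x_b'-p'$. If $\|y'\|\le\rho$, then $x_b'\in C_b^k\subseteq C_b^T$, and both projections equal $x_b'$.

Suppose instead that $\|y'\|>\rho$. Since $y\in Z$ and $\|y'-y\|\le r$,
\[
|\ip{v_j}{y'}|\le\frac{\|y'\|+r}{16m}+r\le\frac{\|y'\|+\rho}{16m}\le\frac{\|y'\|}{8m}.
\]
The vector $y'$ is normal to $P_b^k$ at $p'$, and $P_b^k$ contains $\rho B_b$. Therefore
\[
\ip{y'}{\pm8m\rho\,v_j}\le\rho\|y'\|\le\ip{y'}{p'} .
\]
Adding the remaining spikes thus leaves $y'$ normal at $p'$, so $p'=\Pi_{P_b^T}(x_b')$. The projections of $x_b'$ onto $C_b^k$ and $C_b^T$ are then both equal to $p'+\rho y'/\|y'\|$. This proves \eqref{eq:step1}.

\paragraph{Step 2: the links.} Let $p=\Pi_{K_i^k}(x')$. The origin is interior to $C^k$ and to every $H_j$. The normal cone of their intersection is therefore the sum of their normal cones \cite[Corollary 23.8.1]{rockafellar}, and
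\[
x'-p=\nu+\omega,\qquad\nu\in\mathcal N_{C^k}(p),\qquad\omega\in\sum_{j\le k:\,i_j=i}\mathcal N_{H_j}(p)\subseteq V_k .
\]
In particular $p=\Pi_{C^k}(x'-\omega)$. The point $x-\omega$ is $k$-blind, so Step 1 applies to $x'-\omega$. It shows that $\nu\in\mathcal N_{C^T}(p)$, and that $|\ip{v_j}{p}|\le q^j/(4m)$ for all $j>k$.

Let $j>k$ be a link of component $i$. Since $i\ne i_{k+1}$, we have $j-1>k$ as well. By \eqref{eq:link},
\[
\ip{a_j}{p}\le\frac{q^{j-1}+q^j}{4m}\le\frac{q^{j-1}}{2m}\le c_j .
\]
Hence $p\in K_i^T$. The vector $x'-p$ is a sum of normals at $p$ to sets that contain $K_i^T$, so it belongs to $\mathcal N_{K_i^T}(p)$. We conclude that $p=\Pi_{K_i^T}(x')$. \qed

\end{document}
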